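\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\biboptions{comma,round,authoryear}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\bF}{\bar F}

\begin{document}
\begin{frontmatter}
\title{\textbf{Rigidity of Two-Way Transformation Models for Exceedances and Separable Bivariate Excess Wealth Transforms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

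\begin{abstract}
We study the distributions for which the effect of an exceedance $X_2>y$ on $X_1$, and that of $X_1>x$ on $X_2$, are both described by finite-parameter groups of transformations. The groups are arbitrary connected Lie groups. The only regularity assumed of the distribution is that its marginals are continuous and strictly increasing. If no non-trivial exceedance event is independent of the other variable, then both models are generalized odds-rate models with a common index, and the copula lies in an explicit two-parameter family. Without this condition, the dependence is confined to rectangles of two explicit kinds. We also list all distributions with such marginals whose Bivariate Excess Wealth Transform (BEWT) is separable, including singular distributions and those whose conditional supports move with the threshold. For absolutely continuous lifetimes, this classification is extended to every dimension.
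\end{abstract}

\begin{keyword}
Excess Wealth Transform \sep Conditional quantile function \sep Conditional survival model \sep Transformation model \sep Characterization.
\end{keyword}
\end{frontmatter}

\section{Introduction}

In reliability and in the study of inequality, dependence is often described by what happens to one variable once the other is known to exceed a threshold. A convenient summary of the resulting upper tail is the excess wealth transform of \citet{fp1998} and \citet{ss1998},
\begin{equation}\label{ewt}
W(u)=\int_{Q(u)}^\infty \bF(x)\,dx=\int_{[u,1)}(1-p)\,dQ(p),\qquad 0<u<1,
\end{equation}
where $\bF$ and $Q$ are the survival and quantile functions. Using the bivariate quantile functions of \citet{vn2019}, \citet{sb2026} defined the Bivariate Excess Wealth Transform (BEWT) of $(X_1,X_2)$ as the pair $(W_{12},W_{21})$. Here $W_{ij}(u_1,u_2)$ is the transform \eqref{ewt}, at level $u_i$, of $X_i$ given $X_j>Q_j(u_j)$. They also introduced the normalized transforms $\widetilde W_{ij}=W_{ij}/W_i$, where $W_i$ is the transform of $X_i$, and they gave characterizations of the bivariate Gumbel, Pareto II and finite range distributions. In all their examples each component is a function of $u_1$ times a function of $u_2$, and each characterization starts from a prescribed formula for at least one factor.

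The two components come from one joint distribution, so they cannot be modelled freely. This raises a more basic question: which distributions admit a simple model in both directions at all? The closest earlier work answers it when the form of the model is given. \citet{arnold1995} treated conditional survival functions in specified parametric families, and \citet{ak1996} treated proportional hazards in both directions; see also \citet[Chapter 11]{acs1999}. Following Arnold and Arvanitis, \citet{lakhani2025a,lakhani2025b} studied accelerated failure and location-scale models in one direction, where solutions are plentiful. The location-scale question for conditioning on exact values goes back to \citet{narumi1923} and \citet{sarmanov1945}. That is a different problem: a correlated normal pair solves it, but satisfies none of the models below.

In the present study we prescribe neither the baseline distributions, nor the effect of the thresholds, nor the kind of transformation. We assume that the marginals are continuous and strictly increasing, and obtain the following results.
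\begin{itemize}
\item Suppose that in each direction the conditional distributions arise from the marginal through a connected Lie group of transformations of its support. If no non-trivial exceedance event is independent of the other variable, then both models are generalized odds-rate models \citep{dd1988} with the same index (Corollary \ref{cor:odds}). Thus a probit link, for instance, cannot be paired with any such model in the other direction, and allowing more parameters produces no further copula. Without the condition on exceedance events, the dependence is confined to rectangles of two explicit kinds (Theorem \ref{thm:lie}).
\item Apart from independence, exactly four families have location-scale conditional distributions in both directions (Theorem \ref{thm:ls}). When the BEWT is finite, this property is equivalent to its being separable. For non-negative absolutely continuous vectors only one of the four families remains. It consists of shifted power transforms of the three distributions considered by \citet{sb2026}.
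\item For absolutely continuous lifetimes, the location-scale classification holds in every dimension (Theorem \ref{thm:multi}).
\end{itemize}
The proofs use Lie's classification of transitive actions on a line. They also adapt two classical devices: gaining regularity in a functional equation by integration \citep{aczel1966,jarai2005}, and Weierstrass's continuation of a function by means of an addition theorem.

Section 2 contains the definitions and the distributions that occur. Section 3 establishes regularity and excludes most pairs of groups. Transformation models are characterized in Section 4 and separable transforms in Section 5. Section 6 deals with higher dimensions.

\section{Separable transforms and transformation models}

Let $\bF(x,y)=P(X_1>x,X_2>y)$, with marginal survival functions $\bF_1,\bF_2$. Throughout, the marginals are \emph{regular}: $\bF_i$ is continuous, and strictly decreasing on the interval $I_i=\{x\in\R:0<\bF_i(x)<1\}$. We put $\Lambda_i=-\log\bF_i$, so that $E_i=\Lambda_i(X_i)$ is standard exponential. The copula is encoded by
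\[
D(s,t)=-\log P(E_1>s,E_2>t)-s-t,\qquad s,t\ge0,
\]
which vanishes identically exactly under independence.

\begin{defi}
The vector $(X_1,X_2)$ is a \emph{location-scale pair} if, for $i\ne j$ and each $x\in I_j$, the distribution of $X_i$ given $X_j>x$ is that of an increasing affine function of $X_i$. When $EX_1^+$ and $EX_2^+$ are finite, the BEWT is \emph{separable} if each of its components is a product of a function of $u_1$ and a function of $u_2$ on $(0,1)^2$.
\end{defi}

\begin{lem}\label{lem:sep}
Let $EX_1^+$ and $EX_2^+$ be finite. The BEWT is separable if and only if $(X_1,X_2)$ is a location-scale pair. In that case $\widetilde W_{ij}$ is the slope of the corresponding affine function.
\end{lem}
\begin{proof}
Since $W_{12}\to W_1>0$ as $u_2\to0$, the component $W_{12}$ is a product if and only if $W_{12}=\sigma(u_2)W_1(u_1)$. By \eqref{ewt}, this says that the conditional quantile function is $\sigma(u_2)Q_1+\mu(u_2)$. Here $\sigma>0$, because the conditional distribution has no atoms. The same argument applies to $W_{21}$.
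\end{proof}

\begin{defi}\label{def:tm}
The vector $(X_1,X_2)$ follows a \emph{two-way transformation model} if, for $i\ne j$, there is a connected finite-dimensional Lie group $G_i$, acting continuously on $I_i$, with the following property. For each $x\in I_j$, the distribution of $X_i$ given $X_j>x$ is that of $\gamma X_i$ for some $\gamma\in G_i$.
\end{defi}

This property depends only on the copula. It covers proportional hazards, proportional odds, and accelerated failure times on $(0,\infty)$. It also covers every model
\[
L\{P(X_1>x\mid X_2>y)\}=a(y)L\{\bF_1(x)\}+b(y)
\]
whose link $L$ is a homeomorphism of $(0,1)$ onto $\R$. The two directions may use different models. A location-scale pair need not satisfy Definition \ref{def:tm}, because its affine maps may shrink the support.

To describe the examples, let $\psi_\xi(z)=(1+\xi z)_+^{-1/\xi}$ and $e_\xi(s)=(e^{\xi s}-1)/\xi$, with $\psi_0(z)=e^{-z}$ and $e_0(s)=s$. Then $\psi_\xi(e_\xi(s))=e^{-s}$, and
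\begin{equation}\label{psi}
\psi_\xi(z)\psi_\xi(z')=\psi_\xi(z+z'+\xi zz')\qquad\text{whenever }\psi_\xi(z)>0.
\end{equation}
Suppose that $\kappa=0$, or that $\kappa>0$ and $\xi\ge0$. For $w_1,w_2\ge0$ with $\psi_\xi(w_i)>0$ and $\kappa w_1w_2<1$, put
\begin{equation}\label{S}
S(w_1,w_2)=\psi_\xi(z),\qquad z=\frac{w_1+w_2+\theta w_1w_2}{1-\kappa w_1w_2},
\end{equation}
and put $S=0$ on the rest of the quadrant. With $N(z)=1+\theta z+\kappa z^2$, we have
\[
\frac{\partial z}{\partial w_1}=\frac{N(w_2)}{(1-\kappa w_1w_2)^2}=\frac{N(z)}{N(w_1)}.
\]
Hence $S$ is a survival function if and only if $-\psi_\xi'N$ is non-negative and non-increasing on $\{z\ge0:\psi_\xi(z)>0\}$. Necessity follows by evaluating $-\partial S/\partial w_1$ at $w_1=0$. Conversely, the condition forces $N>0$ on that set, and then $-\partial S/\partial w_1=-\psi_\xi'(z)N(z)/N(w_1)$ is non-negative and non-increasing in $w_2$. The monotonicity condition reads
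\begin{equation}\label{adm}
1+\xi-\theta+(\theta-2\kappa)z+\kappa(1-\xi)z^2\ge0 .
\end{equation}
By \eqref{psi}, wherever $S>0$,
\begin{equation}\label{cond}
\frac{S(w_1,w_2)}{\psi_\xi(w_2)}=\psi_\xi\left(\frac{N(w_2)}{1+\xi w_2}\cdot\frac{w_1}{1-\kappa w_1w_2}\right).
\end{equation}

A \emph{standard scale} is one of the functions $x^p$ on $(0,\infty)$, $e^x$ on $\R$, and $(-x)^{-p}$ on $(-\infty,0)$, where $p>0$. Multiplying a standard scale by a positive constant amounts to an increasing affine change of $x$.

\begin{ex}\label{ex1}
Let $\kappa=0$ and $\theta\ne\xi$; the value $\theta=\xi$ gives independence. By the criterion above, $S=\psi_\xi(w_1+w_2+\theta w_1w_2)$ is a survival function exactly when
\[
\xi\ge-1,\qquad \min(\xi,0)\le\theta\le1+\xi .
\]
Let $(\phi_1(X_1),\phi_2(X_2))$ have survival function $S$, where $\phi_1,\phi_2$ are standard scales. By \eqref{cond}, $(X_1,X_2)$ is a location-scale pair. For $\phi_i(x)=x$, the cases $\xi=0$, $\xi>0$ and $\xi<0$ are the bivariate Gumbel, Pareto II and finite range distributions.
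\end{ex}

\begin{ex}\label{ex2}
Let $\kappa>0$ and $\xi\ge0$, and let \eqref{adm} hold for all $z\ge0$. Put $\bF(x,y)=S(-1/x,-1/y)$ for $x,y<0$. By \eqref{cond}, with $w=-1/y$, the distribution of $X_1$ given $X_2>y$ is that of $N(w)X_1/(1+\xi w)-\kappa w$. So this is a location-scale pair, and its affine maps have no common fixed point. One member is
\[
\bF(x,y)=\exp\left\{\frac{x+y}{xy-1}\right\},\qquad x,y<0,\quad xy>1 .
\]
For $\xi=1$ the survival copulas are rational Archimedean copulas \citep[Section 4.5]{nelsen2006}.
\end{ex}

\begin{ex}\label{ex3}
For $\xi>0$, $k>1$ and a standard scale $\phi$, let
\[
\bF(x,y)=\max\{1+x+\phi(y),\,k\phi(y)\}^{-1/\xi},\qquad x\ge0.
\]
This is obtained from a pair $(X_1,Z)$ with survival function $(1+x+z)^{-1/\xi}$ by setting $\phi(X_2)=\min\{Z,(1+X_1)/(k-1)\}$. Conditioning on $X_1>x$ multiplies $\phi(X_2)$ by $1+x$ in distribution. Conditioning on $\phi(X_2)>z$ replaces $X_1$ by $\max(1+z,kz)(1+X_1)-1-z$. This location-scale pair has a singular component.
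\end{ex}

\begin{ex}\label{ex4}
Let $X_i=e_{\xi_i}(E_i)$, so that the marginals are generalized Pareto. Let $\min(E_1,s^*)=\min(E_2,s^*)$ for some $s^*\in(0,\infty]$. If $s^*<\infty$, suppose that, given $E_1>s^*$, the variables $e_{\xi_i}(E_i-s^*)$ are either independent or have the survival function $S$ of Example \ref{ex1}, with $\xi=\xi_1=\xi_2$. Since $e_{\xi_i}(s+t)$ is an affine function of $e_{\xi_i}(s)$, this is a location-scale pair. It also has a singular component.
\end{ex}

\begin{ex}\label{ex5}
For $\omega>0$ and $c\in\CC\setminus\{0\}$, let
\begin{equation}\label{trig}
D_{\omega,c}(s,t)=\frac2\omega\arg\left\{1+c(1-e^{-i\omega s})(1-e^{-i\omega t})\right\}.
\end{equation}
For small $|c|$, the function $\exp(-s-t-D_{\omega,c})$ is a survival function on $[0,\infty)^2$ with a positive density. The map $s\mapsto s+D_{\omega,c}(s,t)$ fixes the multiples of $2\pi/\omega$. Between them it acts on $\cot(\omega s/2)$ by
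\[
v\mapsto \frac{v-\operatorname{Re}c_t}{1-\operatorname{Im}c_t},\qquad c_t=4ce^{-i\omega t/2}\sin(\omega t/2).
\]
So this is a two-way transformation model, in which the events $\{X_i>2\pi n/\omega\}$ are independent of the other variable.
\end{ex}

\section{Fundamental Properties of Two-Way Models}

Three groups act on $\R$ in what follows: the translations $\cT$, the increasing affine maps $\cA$, and the universal cover $\cP$ of $PSL_2(\R)$. We identify a vector field $V(x)\partial_x$ with the function $V$. The three Lie algebras are then spanned by $\{1\}$, $\{1,x\}$ and $\{1,\cos x,\sin x\}$.

In this section and in Theorem \ref{thm:red}, $X_i$ may take the value $+\infty$. We still require $\bF_i$ to be continuous on $\R$ and strictly decreasing on the non-empty interval $I_i$. We study the equations
\begin{equation}\label{model}
\begin{aligned}
\bF(x,y)&=\bF_2(y)\,\bF_1(g_yx), &&x\in\R,\ y\in I_2,\\
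\bF(x,y)&=\bF_1(x)\,\bF_2(h_xy), &&x\in I_1,\ y\in\R .
\end{aligned}
\end{equation}
Here $g_y\in G$ and $h_x\in H$, where $G,H\in\{\cT,\cA,\cP\}$ have Lie algebras $\fg,\fh$. We require $I_1=\R$ if $G=\cP$, and $I_2=\R$ if $H=\cP$. We assume that the $g_y$ are not all the identity; equivalently, the $h_x$ are not. Each statement below also holds with the variables interchanged.

\begin{lem}\label{lem:fix}
If $g_y$ fixes $x_0\in I_1$ for all $y$ in an open subinterval of $I_2$, then every $g_y$ fixes $x_0$. In particular, $g_y$ is not the identity for all $y$ in such a subinterval.
\end{lem}
\begin{proof}
By \eqref{model}, $h_{x_0}$ fixes that subinterval pointwise. Being analytic, it is the identity. Then \eqref{model} gives $g_yx_0=x_0$ for all $y$.
\end{proof}

We call \eqref{model} \emph{reduced} if $\inf I_1=\inf I_2=-\infty$ and neither family $(g_y)$, $(h_x)$ has a common fixed point in $\R$. If a family in a reduced model lies in a one-parameter subgroup, that subgroup has no fixed point. It then becomes $\cT$ after an increasing change of variable, which is needed only for subgroups of $\cP$, and we agree to take the group to be $\cT$. For the rest of the section the model is reduced.

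\subsection{Regularity}

\begin{lem}\label{lem:bv}
The map $g_y$ tends to the identity as $y\to-\infty$. For each $y_0\in I_2$, it is a Lipschitz function of $\bF_2(y)$ on $(-\infty,y_0]$. The function $\Lambda_1$ is locally absolutely continuous on $I_1$, and $\lambda_1=\Lambda_1'$ is locally of bounded variation and locally bounded away from zero. Moreover,
\begin{equation}\label{decay}
\lim_{x\to-\infty}V(x)\lambda_1(x)=0\qquad\text{for all }V\in\fg .
\end{equation}
\end{lem}
\begin{proof}
Wherever $\bF(x,y)>0$ we have $g_yx=\bF_1^{-1}\{\bF(x,y)/\bF_2(y)\}$. An element of $G$ depends continuously on its values at three nearby points. Hence $g_y$ is continuous in $y$ and tends to the identity.

Write $\gamma_v=g_y$ for $v=\bF_2(y)$, and let $\gamma_1$ be the identity. For $\chi\in C_c^\infty(\R)$, the function $\Psi_\chi(g)=\int_\R\chi(g^{-1}x)\,dF_1(x)$ is smooth on $G$. Its value $\Psi_\chi(\gamma_v)=E[\chi(X_1)\mid X_2>y]$ is Lipschitz in $v$ away from $v=0$. The differentials of the $\Psi_\chi$ span every cotangent space of $G$. Otherwise some non-zero $V\in\fg$ would satisfy $\int V\chi'\,dF_1=0$ for all $\chi$, so that $V\,dF_1=c\,dx$. Here $c\ne0$ is impossible because $1/|V|$ is not integrable, and $c=0$ is impossible because the zeros of $V$ are discrete. So some of the $\Psi_\chi$ are local coordinates on $G$, which proves the Lipschitz property.

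Let $\gamma$ be differentiable at $v$, and put $V=(\partial_v\gamma_v)\circ\gamma_v^{-1}\in\fg$. For $v'=\bF_2(y')>v$,
\[
\frac{v'\bF_1(\gamma_{v'}\gamma_v^{-1}x)-v\bF_1(x)}{v'-v}=P(X_1>\gamma_v^{-1}x\mid y'<X_2\le y).
\]
Let $v'\downarrow v$ in the sense of distributions. It follows that $\bF_1+vV\bF_1'$ is a non-increasing function with values in $[0,1]$.

The fields $V$ obtained in this way have no common zero, since a common zero would be fixed by all $\gamma_v$. Hence $F_1$ has a density $f$ that is locally of bounded variation, and each $Vf$ has bounded variation on $\R$. Also $v\,d(Vf)\ge-f\,dx$. Thus $Vf\exp\{\int dx/(vV)\}$ is monotone on every interval where $V\ne0$. As $f$ vanishes on no subinterval of $I_1$, it is locally bounded away from zero there.

Finally, $Vf$ has a limit at $-\infty$. The limit is zero, because $1/|V|$ is not integrable at $-\infty$. If $G$ is $\cT$ or $\cA$, these fields span $\fg$. If $G=\cP$, they are periodic with no common zero, so that $f\to0$. In each case \eqref{decay} follows.
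\end{proof}

On the connected open set $\Omega=\{(x,y)\in\R^2:\bF(x,y)>0\}$, put $R=-\log\bF$. Then
\begin{equation}\label{R}
R=\Lambda_2(y)+\Lambda_1(g_yx)=\Lambda_1(x)+\Lambda_2(h_xy).
\end{equation}
Define
\[
A(x,y)=\frac{\partial_y(g_yx)}{g_y'(x)},\qquad B(x,y)=\frac{\partial_x(h_xy)}{h_x'(y)},\qquad \lambda^g(x)=g'(x)\lambda_1(gx).
\]
Thus $A(\cdot,y)\in\fg$ and $B(x,\cdot)\in\fh$. Subscripts $x,y$ on $R$, $A$ and $B$ denote partial derivatives. Almost everywhere, $R_x=\lambda^{g_y}$ and
\begin{equation}\label{pde}
R_x=\lambda_1(x)+BR_y,\qquad R_y=\lambda_2(y)+AR_x .
\end{equation}
Consequently
\begin{equation}\label{solved}
(1-AB)R_x=\lambda_1+B\lambda_2,\qquad (1-AB)R_y=\lambda_2+A\lambda_1,
\end{equation}
and
\begin{equation}\label{key}
\lambda^{g_y}(x)-\lambda_1(x)=B(x,y)\left\{\lambda_2(y)+A(x,y)\lambda^{g_y}(x)\right\}.
\end{equation}

We regard \eqref{key} as a linear equation for the $n=1+\dim G$ unknowns $(\lambda_2(y),A(\cdot,y))$. Its solvability rests on the following fact, in which $k\in\R$, $V\in\fg$ and $g\in G$.
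\begin{itemize}
\item[(N)] If $k+V\lambda^g=0$ on a set that meets every half-line $(-\infty,x_1)$ in positive measure, then $k=0$ and $V=0$.
\end{itemize}
Indeed, $V\lambda^g=(\tilde V\lambda_1)\circ g$ with $\tilde V\in\fg$. So \eqref{decay} gives $k=0$, and positivity of $\lambda_1$ gives $V=0$. For each $y\in I_2$, the set $\{x:B(x,y)\ne0\}$ is of the kind required in (N). Otherwise $h_xy=y$ for all $x$ near $-\infty$, and Lemma \ref{lem:fix} would make $y$ a common fixed point.

\begin{lem}\label{lem:an}
The functions $\Lambda_1$, $\Lambda_2$, $y\mapsto g_y$ and $x\mapsto h_x$ are real analytic.
\end{lem}
\begin{proof}
Fix $y_0\in I_2$. By (N), we can integrate \eqref{key} in $x$ against $n$ test functions so that the resulting linear system is invertible at $(y_0,g_{y_0})$. Thus
\[
(\lambda_2(y),A(\cdot,y))=\Phi(y,g_y)\qquad\text{for almost all $y$ near $y_0$.}
\]
The function $B$ is locally bounded, and smooth in $y$. The map $g\mapsto\lambda^g$ is locally Lipschitz into $L^1_{\rm loc}$, because $\lambda_1$ has locally bounded variation. Hence $\Phi$ is Lipschitz, and so $\lambda_2$ and $A$ are locally Lipschitz. By symmetry, so are $\lambda_1$ and $B$. Now $g\mapsto\lambda^g$ is $C^1$ into $L^1_{\rm loc}$, and the same argument shows that $\lambda_1,\lambda_2,A,B$ are $C^1$.

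Computing $(1-AB)R_{xy}$ from \eqref{pde} in two ways gives
\begin{equation}\label{second}
B(\lambda_2'+A_yR_x)=A(\lambda_1'+B_xR_y)+A_xR_x-B_yR_y .
\end{equation}
For $y=y_0$ and $x$ near $-\infty$, \eqref{decay} gives $\lambda_2+A\lambda_1>0$, and so $1-AB\ne0$. For each such fixed $x$, \eqref{solved} expresses $R_x$ and the right side of \eqref{second} as analytic functions of $(y,\lambda_2(y),A(\cdot,y))$. By (N), evaluating \eqref{second} at $n$ suitable points gives an analytic system of ordinary differential equations for $(\lambda_2,A)$ near $y_0$. Hence $\lambda_2$ and $A$, and therefore $g_y$, are analytic. The rest follows by symmetry.
\end{proof}

\subsection{The lower endpoint}

Let $\eta$ be analytic coordinates on $G$ centred at the identity, and let $\eta(y)$ represent $g_y$ for $y$ near $-\infty$. Fix a non-degenerate compact interval $K\subset I_1$. For $x\in K$, $\lambda^g(x)$ is holomorphic in small complex $\eta$. Also $A(x,y)$ is linear in $\eta'(y)$, with coefficients holomorphic in $\eta$. By (N) and analyticity, the function $1$ and the functions $V\lambda_1$, for $V$ in a basis of $\fg$, are linearly independent on every subinterval of $K$.

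If $H=\cT$, then $B=B_0(x)$ with $B_0\not\equiv0$. If $H=\cA$, then $B=y\{B_1(x)+B_0(x)/y\}$ with $B_1\not\equiv0$. Evaluating \eqref{key} at $n$ suitable points of $K$ therefore gives, for $y$ near $-\infty$,
\begin{align}
(\lambda_2,\eta')&=\Phi(\eta) &&\text{if }H=\cT,\label{odeT}\\
(y\lambda_2,y\eta')&=\Phi(1/y,\eta) &&\text{if }H=\cA.\label{odeA}
\end{align}
In both cases $\Phi$ is holomorphic near the origin and vanishes when $\eta=0$.

If $H=\cT$, we also have
\begin{equation}\label{small}
|\eta(y)|=O(\lambda_2(y))\qquad\text{as }y\to-\infty .
\end{equation}
To see this, note that $A(\cdot,y)=O(\lambda_2(y))$ by the Lipschitz property in Lemma \ref{lem:bv}. Hence $\lambda^{g_y}-\lambda_1=O(\lambda_2(y))$ on $K$, by \eqref{key}. The derivative of $g\mapsto\lambda^g|_K$ at the identity is $V\mapsto(V\lambda_1)'$, which is injective. This proves \eqref{small}. In particular, $|\eta|$ is integrable at $-\infty$.

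We shall use one more elementary fact.
\begin{itemize}
\item[(G)] Let a non-vanishing complex function $u$ tend to zero at $-\infty$ and be integrable there. If $u'=\beta u+O(|u|^2)$, then $\operatorname{Re}\beta>0$.
\end{itemize}
This holds because $\log|u(y)|-y\operatorname{Re}\beta$ has a finite limit.

\begin{lem}\label{lem:P}
Neither $G$ nor $H$ is $\cP$.
\end{lem}
\begin{proof}
Suppose that $H=\cP$, and use $z=e^{iy}$ as the independent variable in \eqref{key}. The equation keeps its form, with $B$ replaced by $\hat B(x,z)=izB(x,y)$, which is a polynomial in $z$.

There is no $z_0$ in the closed unit disc with $\hat B(\cdot,z_0)\equiv0$. If $|z_0|=1$, the $h_x$ would have a common fixed point. If $|z_0|<1$, the fields in $\fh$ that vanish at $z_0$ form a line, so the $h_x$ would lie in a one-parameter subgroup. Both possibilities have been excluded.

Hence, near each such $z_0$, equation \eqref{key} for $x\in K$ implies a holomorphic system $d(\Lambda_2,\eta)/dz=\Phi_{z_0}(z,\eta)$ with $\Phi_{z_0}(z,0)=0$. By compactness there are $\epsilon,\delta>0$ with the following property. Take a holomorphic germ $(\Lambda_2,\eta)$ at a point $z$ of the closed disc that satisfies \eqref{key} on $K$ and has $|\eta(z)|<\epsilon$. Then it extends to the disc of radius $\delta$ about $z$, with $|\eta|\le2|\eta(z)|$. The extension still satisfies \eqref{key}, by the identity theorem.

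Choose $y_0$ with $|\eta(y_0)|<2^{-2-4/\delta}\epsilon$. The germ at $e^{iy_0}$ can then be continued, in steps of length $\delta/2$, along every segment of the closed disc that starts there. It therefore defines a single holomorphic function near the closed disc. By Lemma \ref{lem:an}, $g_y$ is then $2\pi$-periodic in $y$. Since it tends to the identity, it is always the identity, which is a contradiction.
\end{proof}

\subsection{Continuation to the complex plane}

From now on $g_yx=a(y)x+b(y)$ and $B=B_1(x)y+B_0(x)$. For every $r\in\CC$, the function $y\mapsto g_y^{-1}r$ is non-constant. Otherwise every $g_y$ would fix $r$. This is excluded for real $r$, and for non-real $r$ it would force $g_y$ to be the identity.

\begin{lem}\label{lem:mero}
The functions $\lambda_1,B_0,B_1$ extend meromorphically to $\CC$. If $G=\cA$, they are rational and are $O(x^{-2})$ at infinity.
\end{lem}
\begin{proof}
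Fix $(x_0,y_0)\in\Omega$ with $1-AB\ne0$, and put $z_0=g_{y_0}x_0$. Suppose that the germ of $\lambda_1$ at $z_0$ is meromorphic on a disc $\Delta$ centred at $z_0$, and let $\Delta_0=g_{y_0}^{-1}\Delta$. Then all $y$-derivatives at $y_0$ of $R_x=a\lambda_1(g_yx)$ and of $R_y=\lambda_2+AR_x$ are meromorphic in $x\in\Delta_0$.

Expand $R_x=\lambda_1+BR_y$ in powers of $y-y_0$. This gives linear equations for $\lambda_1(x)$ and the coefficients of $B(x,\cdot)\in\fh$. By (N) with the variables interchanged, the system has full rank at $x_0$. By Cramer's rule, the germs of $\lambda_1,B_0,B_1$ at $x_0$ are meromorphic on $\Delta_0$. For complex $y$ near $y_0$, the identity
\[
a(y)\lambda_1(g_yx)=\frac{\lambda_1(x)+B(x,y)\lambda_2(y)}{1-A(x,y)B(x,y)}
\]
now continues the germ at $z_0$ to the disc $g_y\Delta_0$. These discs all contain $z_0$, so the continuations agree.

If $r\in\partial\Delta$, then $y\mapsto g_y^{-1}r$ is an open map with $g_{y_0}^{-1}r\in\partial\Delta_0$. It therefore takes values in $\Delta_0$, and $r$ lies in one of the discs. Thus the radius of $\Delta$ can always be increased. This proves the first assertion.

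Let $G=\cA$, and let $\zeta$ be the coordinates of $h_x$. Equation \eqref{odeA}, with the variables interchanged, reads $(x\lambda_1,x\zeta')=\Phi(1/x,\zeta)$, where $|\Phi|\le C|\zeta|$. Apply Gronwall's inequality in the variable $\log(-x)$. The solution continues from the negative axis along both halves of every large circle, with $|\zeta(x)|\le e^{C\pi}|\zeta(-|x|)|$. Hence $x\lambda_1$, $xB_0$ and $xB_1$ tend to zero as $|x|\to\infty$ in $\CC$. This proves the second assertion.
\end{proof}

\begin{lem}\label{lem:mixed}
Either $G=H=\cT$ or $G=H=\cA$.
\end{lem}
\begin{proof}
Suppose that $G=\cA$ and $h_xy=y+d(x)$, so that $B=B_0=d'$. Let $r$ be a pole of the non-zero rational function $\lambda_1$. Then $r(y)=g_y^{-1}r$ is a pole of $R_x(\cdot,y)$. For all but isolated $y$, it is not a pole of $\lambda_1$ or $B_0$. So \eqref{solved} gives $AB_0=1$ at this point, that is,
\[
r'(y)=-A(r(y),y)=-1/B_0(r(y)).
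\]
As $y\to-\infty$, we have $r(y)\to r$ and $r'(y)\to0$. Hence $-1/B_0(x)=\beta_r(x-r)+O(|x-r|^2)$ for some $\beta_r$. The function $r(y)-r$ does not vanish, by uniqueness for this differential equation, and it is integrable by \eqref{small}. By (G), $\operatorname{Re}\beta_r>0$. In particular, $B_0$ has a simple pole at $r$ with residue $-1/\beta_r$.

Choose $y_1\in I_2$ such that $R_x(\cdot,y_1)$, and hence $R_y(\cdot,y_1)$, is regular at $r$. Since $\lambda_2$ is meromorphic on $\CC$, the identity $R_y(x,y_1)=\lambda_2(y_1+d(x))$ persists under continuation of $d$. The function $e^{-\beta_rd(x)}$ is a local coordinate vanishing at $r$. So $x$ can approach $r$ along a path on which $d$ is real and tends to $+\infty$. It follows that
\[
R_y(r,y_1)=\lim_{\tau\to+\infty}\lambda_2(\tau)=:L,
\]
and $L$ does not depend on $r$. Now $\lambda_1=R_x-B_0R_y$ shows that the pole $r$ is simple with residue $L/\beta_r$. In particular $L\ne0$. The residues of $\lambda_1$ therefore have the non-zero sum $L\sum_r1/\beta_r$. This contradicts $\lambda_1=O(x^{-2})$.
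\end{proof}

\section{Characterizations of Two-Way Transformation Models}

We first solve the two cases left by Lemma \ref{lem:mixed}.

\begin{thm}\label{thm:red}
A reduced model satisfies one of the following.
\begin{itemize}
\item[(i)] $G=H=\cT$ and $\bF(x,y)=S(k_1e^{\alpha_1x},k_2e^{\alpha_2y})$, where $k_i,\alpha_i>0$ and $S$ is as in Example \ref{ex1}.
\item[(ii)] $G=H=\cA$, and after increasing affine changes of the variables the distribution is as in Example \ref{ex2}.
\item[(iii)] $G=H=\cA$, and for some $\omega>0$ and $c\ne0$ each $\Lambda_i$ maps $\R$ onto $(0,2\pi/\omega)$ and $R=\Lambda_1+\Lambda_2+D_{\omega,c}(\Lambda_1,\Lambda_2)$.
\end{itemize}
\end{thm}
\begin{proof}
\emph{Step 1: translations.} Let $g_yx=x+b(y)$ and $h_xy=y+d(x)$. By \eqref{odeT}, $b'=\beta b+O(b^2)$, where the right side is holomorphic in $b$. Near $-\infty$ we have $b\ne0$, by uniqueness. By \eqref{small} and (G), $\beta>0$. Separating variables shows that $b$ is a holomorphic function of $z=ke^{\beta y}$ with a simple zero at $z=0$. By \eqref{odeT} and \eqref{small}, the same holds for $\lambda_2$, and hence for $\Lambda_2$. Choose $k>0$ so that
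\[
\Lambda_2=z-\tfrac12\xi z^2+\cdots,\qquad b=b_1z+b_2z^2+\cdots,\qquad b_1\ne0 .
\]
Put $C=e^{\beta d(x)}$. The coefficients of $z$ and $z^2$ in \eqref{R} give
\[
b_1\lambda_1=C-1,\qquad b_2\lambda_1+\tfrac12b_1^2\lambda_1'=-\tfrac12\xi(C^2-1).
\]
Therefore $\lambda_1'=\alpha\lambda_1-\xi\lambda_1^2$ for a constant $\alpha$, which is positive by (G). The function $w_1=e_\xi(\Lambda_1)$ satisfies $w_1''=\alpha w_1'$ and vanishes at $-\infty$. So $w_1=k_1e^{\alpha x}$ and $\bF_1=\psi_\xi(w_1)$.

By symmetry $\bF_2$ has the same form, and the expansion of $\Lambda_2$ identifies it as $\psi_\xi(z)$. Finally, $C=(1+\theta w_1)/(1+\xi w_1)$ with $\theta=\xi+\alpha b_1\ne\xi$. By \eqref{psi},
\[
\bF=\psi_\xi(w_1)\psi_\xi(Cz)=\psi_\xi(w_1+z+\theta w_1z),\qquad x\in I_1,
\]
which is (i).

\emph{Step 2: affine maps allow at most two poles.} Let $G=H=\cA$. By Lemma \ref{lem:mero} and \eqref{solved}, $R_x$ and $R_y$ are rational in $(x,y)$. The functions $a'/a$ and $b'/a$ are rational and $O(y^{-2})$. Hence $g_y$ is holomorphic at $y=\infty$, and continues along every path that avoids a finite set. The same holds for $h_x$.

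Let $r_1,\dots,r_m$ and $r_1',\dots,r'_{m'}$ be the distinct poles of $\lambda_1$ and $\lambda_2$. All the poles $g_y^{-1}r_j$ of $R_x(\cdot,y)$ move with $y$, so the denominator of $R_x$ has no factor depending on $x$ alone. Likewise, the denominator of $R_y$ has no factor depending on $y$ alone. Since $\partial_yR_x=\partial_xR_y$, neither denominator has a factor in one variable. Along any other irreducible polar curve, differentiation in either variable raises the order of the pole by exactly one. Therefore $R_x$ and $R_y$ have the same denominator. Its square-free part is
\[
\Pi(x,y)=\Pi_0(y)\prod_{j=1}^m(x-g_y^{-1}r_j)=\tilde\Pi_0(x)\prod_{j=1}^{m'}(y-h_x^{-1}r_j').
\]
Dividing by $x^m$ and letting $x\to\infty$ shows that $\Pi_0$ is a constant multiple of $\prod_j(y-r_j')$. In particular, its zeros are simple.

The mean of the roots of $\Pi(\cdot,y)$ is $g_y^{-1}(\sum_j r_j/m)$. It is a non-constant rational function that is finite at infinity, so it has a finite pole $y_0$. Since the zeros of $\Pi_0$ are simple, $\Pi(\cdot,y_0)$ has degree exactly $m-1$. As $y\to y_0$, one root therefore tends to infinity and the others stay bounded. But the roots are an affine image of $r_1,\dots,r_m$, so the ratios of their mutual distances are constant. Hence $m\le2$, and similarly $m'\le2$.

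\emph{Step 3: two poles.} Let $m=2$, and write $x_j(y)=g_y^{-1}r_j$. Label the roots so that $x_1$ has a simple pole at $y_0$ and $x_2$ is holomorphic there. For generic $x$, both
\[
a=\frac{r_1-r_2}{x_1-x_2}\qquad\text{and}\qquad g_yx-r_2=a\,(x-x_2)
\]
have simple zeros at $y_0$, while $R_x$ and $R_y$ stay bounded. From $R_x=a\lambda_1(g_yx)$, the pole $r_2$ is simple. From $\lambda_2=R_y-\lambda_1(g_yx)\,\partial_y(g_yx)$, the pole $y_0$ of $\lambda_2$ is simple. Near $(\infty,y_0)$, the curve $x=x_1(y)$ is the curve $y=h_x^{-1}y_0$. The common denominator thus vanishes simply along it, and $r_1$ is simple too.

The denominator is now square-free, so all poles of $\lambda_2$ are simple. Since $\lambda_2=O(y^{-2})$, we get $m'=2$. The residues of $\lambda_1$ are $\rho$ and $-\rho$ for some $\rho\ne0$, and
\[
R_x=\frac{\rho}{x-x_1(y)}-\frac{\rho}{x-x_2(y)}.
\]
Both $x_1+x_2$ and $\rho(x_1-x_2)=\lim_{x\to\infty}x^2R_x$ are rational. So $\Pi$ splits into two factors, each of degree one in each variable. After labelling the $r_j'$, these factors are $\ell_j=(x-r_j)(y-r_j')-c_j$, with $c_j\ne0$. The difference $R-\rho\log(\ell_1/\ell_2)$ depends on $y$ only. Its derivative is rational, has no finite pole, and vanishes at infinity. Since $R\to0$ as $x,y\to-\infty$, we obtain
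\[
R=\rho\log\frac{\ell_1}{\ell_2},\qquad \Lambda_1=\rho\log\frac{x-r_1}{x-r_2},\qquad \Lambda_2=\rho\log\frac{y-r_1'}{y-r_2'} .
\]

Because $\lambda_1$ and $\lambda_2$ are real, there are two possibilities. In the first, $\rho$ is purely imaginary and both pairs of poles are conjugate. Relabel so that $1/\rho=i\omega$ with $\omega>0$. Then each $\Lambda_i$ maps $\R$ onto $(0,2\pi/\omega)$, and $\ell_2=\bar\ell_1$ on $\R^2$. Hence
\[
R-\Lambda_1-\Lambda_2=\frac2\omega\arg\left\{1-\frac{c_1}{(x-r_1)(y-r_1')}\right\}.
\]
The argument is the principal one, because the left side equals $\Lambda_1(g_yx)-\Lambda_1(x)$. Since $1/(x-r_1)$ is a constant multiple of $1-e^{-i\omega\Lambda_1}$, and similarly in $y$, this is (iii).

In the second possibility, $\rho$ and all the poles are real. Relabel so that $\xi=1/\rho>0$. Then $w_1=e_\xi(\Lambda_1)$ and $w_2=e_\xi(\Lambda_2)$ are positive multiples of $1/(r_2-x)$ and $1/(r_2'-y)$. Dividing $\ell_1$ and $\ell_2$ by $(x-r_2)(y-r_2')$ gives, on $\Omega$,
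\begin{equation}\label{mob}
e_\xi(R)=\frac{w_1+w_2+\theta w_1w_2}{1-\kappa w_1w_2},\qquad \kappa\ne0 .
\end{equation}
For fixed $y$, $R$ tends to infinity at the right end of its domain. This forces $\kappa>0$ and $\Omega=\{\kappa w_1w_2<1\}$, which is (ii).

\emph{Step 4: one pole.} By Step 3 and symmetry, the remaining case is $m=m'=1$. The poles are real, and we translate both to the origin. Then $\Pi=xy-c$ with $c\ne0$, and $\Lambda_1,\Lambda_2$ are polynomials of the same degree $k$ in $1/x$ and $1/y$.

Fix a generic $x$, put $u=g_yx=a(y)(x-c/y)$, and let $y\to0$ along a ray. Since $R_y$ is bounded, so is $R=\Lambda_2(y)+\Lambda_1(u)$. Thus $u\to0$, and $|\Lambda_1(u)|$ has exact order $|y|^{-k}$. As $u\lambda_1(u)\sim-k\Lambda_1(u)$, the function $R_x=u\lambda_1(u)/(x-c/y)$ has exact order $|y|^{1-k}$. It is bounded, so $k=1$.

By \eqref{R}, $(xy-c)R$ is now affine in each variable. Its behaviour as $x\to-\infty$ and as $y\to-\infty$ gives \eqref{mob} with $\xi=0$ and $w_i=\Lambda_i$. We obtain (ii) as before.
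\end{proof}

We now pass to arbitrary groups, using the following theorem of Lie \citep[see][Section 4.1]{ghys2001}. \emph{A continuous transitive action of a connected Lie group on an open interval is, modulo its kernel, topologically conjugate to the action of $\cT$, $\cA$ or $\cP$ on $\R$.} The conjugacy may be taken increasing, since $x\mapsto-x$ normalizes all three groups.

\begin{thm}\label{thm:lie}
Let $(X_1,X_2)$ have regular marginals and follow a two-way transformation model. Then $D$ vanishes outside a countable union of disjoint open rectangles. On each rectangle, with $(s,t)$ measured from its lower left corner, one of the following holds.
\begin{itemize}
\item[(a)] The rectangle is an unbounded quadrant, and
\[
e^{-s-t-D}=\psi_\xi\{e_\xi(s)+e_\xi(t)+\theta e_\xi(s)e_\xi(t)\},\qquad \xi\ge0,\quad 0\le\theta\le1+\xi,\quad\theta\ne\xi .
\]
\item[(b)] The rectangle is a square of side $2\pi/\omega$, and $D=D_{\omega,c}$ as in \eqref{trig}.
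\end{itemize}
\end{thm}
\begin{proof}
We may take $X_i=E_i$. The maps $g_t(s)=s+D(s,t)$ and $h_s(t)=t+D(s,t)$ are then induced by elements of $G_1$ and $G_2$. The orbits of these groups are points and open intervals, and $D(s,t)=0$ if $s$ or $t$ is a one-point orbit. Start with the products of open orbits. On each side of such a rectangle, the group acts as $\cT$, $\cA$ or $\cP$.

Suppose that, for a rectangle $J_1\times J_2$, the maps $g_t$ with $t\in J_2$ have a common fixed point in $J_1$.
\begin{itemize}
\item If the group is $\cT$, then $D=0$ on the rectangle, and we discard it.
\item If it is $\cA$, cut $J_1$ at that point. The stabilizer acts on each piece as $\cT$.
\item If it is $\cP$, cut $J_1$ at that point and, in the coordinate of Section 3, at its translates by $2\pi\mathbb Z$. The stabilizer fixes all these points and acts on each piece as $\cA$.
\end{itemize}
Proceed in the same way with the maps $h_s$. Each cut lowers the dimension of one group, so the process stops after finitely many rounds. The function $D$ vanishes on all cuts. Hence it vanishes on the boundary of each remaining rectangle, and outside their union.

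For a remaining rectangle, condition on both variables exceeding its lower left corner. The resulting survival function is $e^{-s-t-D}$ on the closed rectangle. Map each $J_i$ onto $\R$ by the conjugacy, and send larger values to $+\infty$. This gives a reduced model with $I_1=I_2=\R$. Case (ii) of Theorem \ref{thm:red} is therefore impossible. In case (i) we must have $\xi\ge0$, and the $\Lambda_i$ are unbounded, which gives (a). Case (iii) gives (b).
\end{proof}

Both kinds of rectangle occur, by Examples \ref{ex1} and \ref{ex5}. We do not claim that every arrangement of them comes from finite-dimensional groups. When every threshold carries information about the other variable, the theorem becomes an equivalence.

\begin{cor}\label{cor:odds}
Let the marginals be regular. Suppose that, for $i\ne j$, no event $\{X_i>x\}$ with $x\in I_i$ is independent of $X_j$. Then $(X_1,X_2)$ follows a two-way transformation model if and only if its survival copula is
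\begin{equation}\label{copula}
\hat C(u,v)=uv\left\{1+\frac{\theta-\xi}{\xi}(1-u^\xi)(1-v^\xi)\right\}^{-1/\xi},\qquad \xi\ge0,\quad0\le\theta\le1+\xi,\quad\theta\ne\xi,
\end{equation}
read as $uv\exp(-\theta\log u\log v)$ when $\xi=0$. In that case both directions follow the generalized odds-rate model
\begin{equation}\label{odds}
\psi_\xi^{-1}\{P(X_i>x\mid X_j>y)\}=\frac{1+\theta w}{1+\xi w}\,\psi_\xi^{-1}\{\bF_i(x)\},\qquad w=\psi_\xi^{-1}\{\bF_j(y)\}.
\end{equation}
\end{cor}
\begin{proof}
A point $s>0$ is fixed by all $g_t$ exactly when $\{E_1>s\}$ is independent of $E_2$. So the preceding proof starts from the single rectangle $(0,\infty)^2$ and makes no cut. Case (a) holds, and it is \eqref{copula}. Conversely, \eqref{copula} gives \eqref{odds} by \eqref{cond}, and \eqref{odds} is a one-parameter transformation model.
\end{proof}

The copulas \eqref{copula} are familiar. They include the Gumbel--Barnett, Clayton and Ali--Mikhail--Haq copulas \citep{nelsen2006} and the family BB10 of \citet{joe1997}. The content of the corollary is that no choice of the groups produces another one.

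\section{Characterizations of the Separable BEWT}

Location-scale pairs need a further argument, since the conditional supports may move. We use a classical functional equation \citep[see][]{aczel1966}.

\begin{lem}\label{lem:pex}
Let $U$ be continuous and strictly increasing on an open interval $J$. Suppose that, for each small $\tau>0$, $U(s+\tau)=a_\tau U(s)+b_\tau$ whenever $s,s+\tau\in J$. Then $U$ is an increasing affine function of $e_\xi$ for some $\xi$.
\end{lem}
\begin{proof}
Integrating in $s$ against two test functions shows that $a_\tau$ and $b_\tau$ are smooth for small $\tau\ge0$. So $U$ has the continuous right derivative $a_0'U+b_0'$, and solving this differential equation gives the result.
\end{proof}

\begin{thm}\label{thm:ls}
A vector with regular marginals is a location-scale pair if and only if its components are independent or it is one of Examples \ref{ex1}--\ref{ex4}, up to increasing affine changes of the components and their interchange. Among vectors with regular marginals and finite $EX_1^+$, $EX_2^+$, these are exactly the ones with a separable BEWT.
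\end{thm}
\begin{proof}
Sufficiency was checked in Section 2, and the last assertion follows from Lemma \ref{lem:sep}. Let $(X_1,X_2)$ be a dependent location-scale pair, so that \eqref{model} holds with affine maps. The maps are continuous in the thresholds, because the conditional quantiles are. We take $g_y$ to be the identity for $y\le\inf I_2$. Put $U_i=\Lambda_i^{-1}$ and
\[
s^*=\sup_{t>0}\ \operatorname{ess\,inf}(E_1\mid E_2>t),
\]
and define $t^*$ symmetrically. The essential infimum is non-decreasing in $t$.

\emph{Case 1: $s^*=t^*=0$.} If $\inf I_1$ is finite, it is fixed by every $g_y$. Whenever the $g_y$ have a common fixed point $x_0$, we change the variable $X_1$. We replace it by $\log(X_1-x_0)$ if $x_0=\inf I_1$, and by $-\log(x_0-X_1)_+$ otherwise. The $g_y$ become translations. Do the same for $X_2$, and repeat as long as either family has a common fixed point.

By Lemma \ref{lem:fix}, neither family becomes trivial. So each variable is changed at most once, and we reach a reduced model. Case (i) of Theorem \ref{thm:red} has no mass at $+\infty$, and undoing the changes gives Example \ref{ex1}. In cases (ii) and (iii) no change has been made. Case (ii) is Example \ref{ex2}, and case (iii) is impossible because the $X_i$ are finite.

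\emph{Case 2: $s^*>0$.} The case $t^*>0$ is symmetric. For $0<s<s^*$ and all large $t$, we have $P(E_2>t\mid E_1>s)=e^{s-t}$, that is,
\[
h_{U_1(s)}U_2(t)=U_2(t-s).
\]
The range of $t$ can be taken the same for all small $s$. By Lemma \ref{lem:pex}, there is a one-parameter affine group $(T_\tau)$ with $U_2(t+\tau)=T_\tau U_2(t)$ for large $t$ and $\tau\ge0$. Hence $h_{U_1(s)}=T_{-s}$, and
\begin{equation}\label{move}
P(E_1>s,X_2>y)=e^{-s}\bF_2(T_{-s}y),\qquad 0\le s<s^*,\quad y\in\R .
\end{equation}

Let $O$ be the orbit of this group that contains $U_2(t)$ for large $t$. If $\inf O$ is finite, let $O'=(-\infty,\inf O)$, which is another orbit. For a base point $y_0$ of either orbit, put $M(\tau)=e^\tau\bF_2(T_\tau y_0)>0$. Then
\begin{equation}\label{ratio}
P(E_1>s\mid X_2>T_\tau y_0)=\frac{M(\tau-s)}{M(\tau)},\qquad 0\le s<s^*.
\end{equation}
So $M$ is non-decreasing. On $O$, it is eventually constant and tends to zero at $-\infty$. Choose the base point $y^*$ of $O$ so that $M$ attains its maximum exactly on $[0,\infty)$.

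For $0<\tau<s<s^*$, the ratio \eqref{ratio} lies in $(0,1)$ and equals its value at $(0,s-\tau)$. Therefore
\[
g_{T_\tau y^*}U_1(s)=g_{y^*}U_1(s-\tau).
\]
By Lemma \ref{lem:pex}, after an affine change of $X_1$ we have $U_1=e_\xi$ on $(0,s^*)$. Thus $\inf I_1=0$, and $\bF_1=\psi_\xi$ near zero.

By \eqref{ratio} with $\tau=0$, the threshold $y^*$ does not move the lower endpoint of $X_1$. Neither does any smaller threshold, so $g_yx=a(y)x$ for $y\le y^*$. For these thresholds, the ratio \eqref{ratio} equals $\psi_\xi(a\,e_\xi(s))$ for small $s$, locally uniformly in $\tau$. It follows that
\begin{equation}\label{orbit}
\bF_2(T_\tau y_0)^{-\xi}=c_0+c_1e^{\xi\tau}\quad(\xi\ne0),\qquad \log\bF_2(T_\tau y_0)=c_0+c_1\tau\quad(\xi=0).
\end{equation}
This holds first on overlapping short intervals. It therefore holds with fixed constants for $\tau\le0$ on $O$, and for all $\tau$ on $O'$.

On $O'$, the function $\bF_2$ is bounded away from zero, so \eqref{orbit} makes it constant, and hence equal to one. Therefore $\bF_2(T_\tau y^*)\to1$ as $\tau\to-\infty$, whether or not $O'$ exists. On $O$ this leaves two possibilities: either $c_1=0$, or $\xi>0$, $c_0=1$ and $c_1>0$.

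\emph{Case 2a: $c_1>0$.} Define $\phi$ on $O=I_2$ by $\phi(T_\tau y^*)=c_1e^{\xi\tau}$. After an affine change of $X_2$, it is a standard scale. With $k=1+1/c_1$, we have $\bF_2^{-\xi}=\max(1+\phi,k\phi)$. In particular, the density of $X_2$ has a jump inside $I_2$. After multiplying $X_1$ by $\xi$, equation \eqref{move} is the formula of Example \ref{ex3} for $x<x^*=e^{\xi s^*}-1$. It remains to show that $x^*=\infty$.

Suppose not, and take $x$ slightly larger than $x^*$. For $c_1/3\le\phi(y)\le c_1/2$, we have $g_yx=x/(1+\phi(y))<x^*$, and $0<\phi(h_xy)<c_1$ by continuity. With $\nu=\bF_1(x)^{-\xi}$, equations \eqref{model} give
\[
\nu\{1+\phi(h_xy)\}=1+x+\phi(y).
\]
By analyticity, this holds on the whole conditional support $h_x^{-1}I_2\subset I_2$. At its left end it yields $\nu\ge1+x$. Near its right end it then yields
\[
\bF(x,y)^{-\xi}=\nu k\phi(h_xy)=k\{\phi(y)+1+x-\nu\}\le\bF_2(y)^{-\xi}.
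\]
So $X_2>y$ implies $X_1>x>x^*$ almost surely. This contradicts the definition of $s^*$, and we obtain Example \ref{ex3}.

\emph{Case 2b: $c_1=0$.} Now $U_2(t)=T_ty^*$ for all $t>0$, so $X_2$ is generalized Pareto up to an affine change. Equation \eqref{move} becomes $P(E_1>s,E_2>t)=e^{-\max(s,t)}$ for $s<s^*$. Hence $\min(E_1,s^*)=\min(E_2,s^*)$. For small $\tau$, the distribution of $X_1$ given $E_1>\tau$ is therefore an affine image of that of $X_1$. Lemma \ref{lem:pex} gives $U_1=e_\xi$ on all of $(0,\infty)$.

If $s^*=\infty$, we have Example \ref{ex4}. Otherwise, condition on $E_1>s^*$. The result is a location-scale pair with generalized Pareto marginals, and its own value of $s^*$ is zero. Its value of $t^*$ is zero as well. Indeed, with the variables interchanged, Case 2a would give a marginal density with an interior jump, and Case 2b would move both lower endpoints. By Case 1, the conditioned pair is independent or is as in Example \ref{ex1}. In the latter event both scales are positive powers, since the variables are bounded below. As $\psi_{\xi'}(cx^p)\equiv\psi_{\xi_i}(x)$ forces $p=c=1$ and $\xi'=\xi_i$, we again have Example \ref{ex4}.
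\end{proof}

\begin{cor}\label{cor:life}
Let $(X_1,X_2)$ be non-negative and absolutely continuous, with regular marginals and finite means. Its BEWT is separable if and only if the components are independent or
\[
\bF(x_1,x_2)=S(w_1,w_2),\qquad w_i=\left(\frac{x_i-\mu_i}{\sigma_i}\right)_+^{p_i},
\]
with $S$ as in Example \ref{ex1}, $\mu_i\ge0$ and $\sigma_i,p_i>0$. In the second case
\begin{equation}\label{norm}
\widetilde W_{ij}(u_1,u_2)=\left\{1+(\theta-\xi)\frac{1-(1-u_j)^\xi}{\xi}\right\}^{-1/p_i},
\end{equation}
where the fraction is read as $-\log(1-u_j)$ when $\xi=0$.
\end{cor}
\begin{proof}
Examples \ref{ex3} and \ref{ex4} have singular components. Example \ref{ex2} and the other standard scales give variables that are unbounded below. Formula \eqref{norm} follows from \eqref{cond} and Lemma \ref{lem:sep}.
\end{proof}

\begin{rem}
Example 2.3 of \citet{sb2026} considers the conditional quantile functions $\lambda_i\{(1-u_i)^{-1/\alpha}-1\}(1-u_j)^{-\beta}$ with $\beta\ge0$. For $\beta>0$, Theorem \ref{thm:ls} requires $(1-u_j)^{-\beta}$ to have the form \eqref{norm} with $p_i=1$ and $\xi=1/\alpha$. So these functions come from a joint distribution only when $\beta=0$ or $\beta=1/\alpha$.
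\end{rem}

The classification also shows exactly when the normalized BEWT fails to detect dependence.

\begin{cor}
Let $(X_1,X_2)$ be absolutely continuous, with regular marginals and finite $EX_1^+$, $EX_2^+$. Then $\widetilde W_{12}\equiv\widetilde W_{21}\equiv1$ if and only if the components are independent or, after increasing affine changes, $\bF(x,y)=S(e^x,e^y)$ with $S$ as in Example \ref{ex1}.
\end{cor}
\begin{proof}
By Lemma \ref{lem:sep}, the condition says that the vector is a location-scale pair whose maps are all translations. Among Examples \ref{ex1} and \ref{ex2}, this happens exactly in Example \ref{ex1} with both scales exponential.
\end{proof}

Under these assumptions, the value one therefore characterizes independence for non-negative variables. For variables that are unbounded below it does not. The choice $\theta=0$ gives a Clayton survival copula, whose Kendall's tau $\xi/(\xi+2)$ can be arbitrarily close to one.

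\section{Multivariate Characterization}

A polynomial is called multi-affine if it has degree at most one in each variable.

\begin{thm}\label{thm:multi}
Let $(X_1,\dots,X_d)$ be absolutely continuous, with regular marginals whose lower endpoints are zero. The following are equivalent.
\begin{itemize}
\item[(a)] For every $i$ and every event $\{X_j>x_j,\ j\ne i\}$ of positive probability, the conditional distribution of $X_i$ is that of an increasing affine function of $X_i$.
\item[(b)] The vector splits into independent subvectors. Each is either a single variable or has a survival function that equals $\psi_\xi\{L((x_i^{p_i})_i)\}$ at all non-negative points where it is positive. Here $p_i>0$, and the index $\xi$ and the multi-affine polynomial $L$ depend on the subvector.
\end{itemize}
When the means are finite, (a) says that every such conditional excess wealth transform is a constant multiple of the marginal one.
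\end{thm}
\begin{proof}
Assume (a). Fix $i\ne j$ and thresholds for the other coordinates. The conditional distribution of $(X_i,X_j)$ is a non-negative, absolutely continuous location-scale pair. By Theorem \ref{thm:ls}, it is independent or is as in Example \ref{ex1} with positive powers. In either case, raising the threshold for $X_j$ does not move the lower endpoint of $X_i$. Raising the thresholds one at a time, we obtain
\begin{equation}\label{multi}
\bF(x)=\bF(x^{(i)})\,\bF_i\bigl(x_i/\sigma_i(x^{(i)})\bigr)\qquad\text{whenever }\bF(x^{(i)})>0,
\end{equation}
where $x^{(i)}$ is $x$ with its $i$th coordinate replaced by zero.

Join $i$ and $j$ if they are conditionally dependent for some thresholds. Then $\bF_i(x)=\psi_\xi(c_ix^{p_i})$ and $\bF_j(x)=\psi_\xi(c_jx^{p_j})$ with the same $\xi$. The expansion $\Lambda_i=c_ix^{p_i}-\frac12\xi c_i^2x^{2p_i}+\cdots$ shows that $\bF_i$ determines $\xi$. So $\xi$ is constant on each connected component of this graph.

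If $i$ and $j$ are not joined, $\sigma_i$ does not depend on $x_j$. Applying \eqref{multi} successively to the coordinates of one component therefore shows that it is independent of the rest. Within a component of size at least two, \eqref{psi} and \eqref{multi} show that $\psi_\xi^{-1}(\bF)$ is affine in each $x_i^{p_i}$ on $\{\bF>0\}$. This set is a union of boxes with a vertex at the origin. So $\psi_\xi^{-1}(\bF)$ is a single multi-affine polynomial in these powers, which proves (b).

Conversely, write $L=L_0+L_1x_i^{p_i}$, where $L_0$ and $L_1$ do not involve $x_i$. By \eqref{psi} and continuity, the conditional survival function of $X_i$ is $\psi_\xi\{x_i^{p_i}L_1/(1+\xi L_0)\}$. This is a rescaling of $\bF_i$, so (a) holds. The last assertion follows from \eqref{ewt}, as in Lemma \ref{lem:sep}.
\end{proof}

\end{document}
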